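# Escape rates of linear control systems on Lie groups and BIBO stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a linear control system with bounded controls can move away from the identity of a connected Lie group, in an invariant Riemannian metric. Under the Lie algebra rank condition, the radius of the set reachable at time $t$ has order $1$, $t$, $t^\alpha$ with rational $\alpha\ge2$, or $t^ke^{\lambda t}$ with integer $k\ge0$ and $\lambda>0$. We construct systems of each of these orders. For the output through an arbitrary homomorphism, the possible orders are exactly $\log t$ and $t^\alpha e^{\lambda t}$, with rational $\alpha\ge0$ and real $\lambda\ge0$. Every unbounded order is attained along a sequence of times by a periodic control. As a consequence, under the same rank condition, we characterize BIBO stability without assuming that the kernel of the homomorphism is invariant.

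## 1 Introduction

Linear control systems on Lie groups extend the classical system $\dot x=Ax+Bu$: the drift generates a flow of automorphisms, and the controls act through invariant vector fields. By Jouan's equivalence theorem [12], these systems and their quotients model a large class of control-affine systems. Their long-time behavior is tied to the stable, central and unstable subgroups $G^-$, $G^0$ and $G^+$ of the drift (see, for instance, [3, 8]).

Assume the Lie algebra rank condition. Ayala and Da Silva [1, Theorem 4.4] proved that three properties are equivalent: every trajectory from the identity is bounded; the positive orbit of the identity is bounded; $G=G^-G^0$ with $G^0$ compact. They deduced a criterion for bounded-input, bounded-output (BIBO) stability relative to a homomorphism $F$ whose kernel is invariant under the drift [1, Theorem 5.4].

In this work we find out how far boundedness can be weakened in these results, and what remains true when the kernel is not invariant. Let $\gamma_F(t)$ be the largest distance from the identity that the output can reach at time $t$. For the state itself, that is, for $F=\mathrm{id}$, we prove in Theorem 4.7 that the possible orders of $\gamma_F$ are exactly
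$$1,\qquad t,\qquad t^\alpha\quad(\alpha\in\mathbb Q,\ \alpha\ge2),\qquad t^ke^{\lambda t}\quad(k\in\mathbb Z_{\ge0},\ \lambda>0).$$
So an unbounded system escapes at least linearly, and a superlinear one at least quadratically. Above the exponent $2$ there is no further gap, since an explicit family of nilpotent groups realizes every rational exponent. The first gap shows that the structure theorem of [1] already holds when the trajectories of periodic controls grow sublinearly.

For arbitrary homomorphisms both gaps disappear, although the orders can still be listed (Theorem 4.3 and Proposition 5.4). The sharp lower bound for an unbounded output becomes $\log t$. The stability criterion survives in the following form: the system is BIBO stable if and only if $F$ maps the connected center-unstable subgroup to a relatively compact set (Theorem 5.1). None of these results restricts the connected Lie groups involved, and none assumes local controllability.

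In Euclidean spaces the rates follow from the Jordan form and have integer exponents; finer asymptotics are given in [9]. The closest geometric precedent is Osin's theorem [17] that connected subgroups of simply connected nilpotent groups have distortion $n^\alpha$ with $\alpha$ rational. It accounts for rational exponents when both the group and the drift are nilpotent. That the abelianization governs the exponential growth rate of an automorphism of a nilpotent group is shown in [14]. Our length estimates rest on work of Guivarc'h [11], Osin [18] and Cornulier [6]. Finally, Da Silva [8] proved that an open reachable set contains a coset of the connected center-unstable subgroup, provided the connected central subgroup has finite semisimple center. This is close to one implication of our criterion, which needs neither hypothesis.

Section 2 collects the algebraic and metric preliminaries. Section 3 estimates lengths along nilpotent subgroups. Section 4 computes $\gamma_F$, proves the two gaps and constructs the examples. Section 5 treats BIBO stability.

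### Notations

Homomorphisms are continuous, and $dF$ is the differential at the identity $e$. Lie algebras carry fixed Euclidean norms, and $\operatorname{Ad}(\exp X)=e^{\operatorname{ad}X}$. The lower central series is $\mathfrak g^1=\mathfrak g$, $\mathfrak g^{j+1}=[\mathfrak g,\mathfrak g^j]$. For a curve $x$ in a Lie group we put $\delta x=x^{-1}\dot x$, so that
$$\delta(xz^{-1})=\operatorname{Ad}(z)(\delta x-\delta z).\tag{1}$$
Curves defined by prescribing $\delta x$ start at $e$.

On a connected Lie group $H$, we denote by $|h|=|h|_H$ the distance from $e$ to $h$ in a left-invariant Riemannian metric. It is subadditive and symmetric, and bounded sets are relatively compact.

For nonnegative functions, $f\lesssim g$ means $f\le Cg$ for some constant $C$, and $f\preceq g$ means $1+f\lesssim1+g$. The two-sided relations are $\asymp$ and $\simeq$, respectively. Functions of the variable $t$ are compared on $t\ge2$.

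## 2 Preliminaries

### 2.1 Linear flows on vector spaces

The next lemma is a form of classical resonance.

**2.1 Lemma.** *Let $A$ be an endomorphism of a Euclidean space $V$ and $q\ne0$ a seminorm on $V$. Put*
$$\nu(s)=\max_{\|Y\|\le1}q(e^{sA}Y),\qquad I(t)=\int_0^t\nu(s)\,ds.$$
*Then $\nu(s)\asymp(1+s)^de^{\mu s}$ on $s\ge0$, where $d\ge0$ is an integer and $\mu$ is the real part of an eigenvalue of $A$. Hence $I$ is bounded if $\mu<0$, $I\asymp t^{d+1}$ if $\mu=0$, and $I\asymp t^de^{\mu t}$ if $\mu>0$.*

*If $\mu\ge0$, then for a dense set of $\tau>0$ there is a periodic sequence $(Y_l)$ in $V$ such that, for large $n$,*
$$q\Big(\sum_{l=0}^{n-1}e^{l\tau A}Y_l\Big)\gtrsim I(n\tau).$$

**Proof.** We have $q\asymp\|P\,\cdot\|$, where $P:V\to V/\ker q$ is the projection. On the generalized eigenspace of $\zeta$ in $V_{\mathbb C}$, we have $Pe^{sA}=e^{\zeta s}Q_\zeta(s)$ with $Q_\zeta$ polynomial. Among the $\zeta$ with $Q_\zeta\neq0$, choose $\zeta=\mu+i\omega$ with $\mu$ maximal, and then with $d=\deg Q_\zeta$ maximal. This gives the order of $\nu$.

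Take $Y$ in that generalized eigenspace such that $\operatorname{Re}(Q_\zeta(s)Y)$ has degree $d$. If $\omega\tau\in2\pi\mathbb Q$, then $Y_l=\operatorname{Re}(e^{-i\omega\tau l}Y)$ is periodic, and
$$Pe^{l\tau A}Y_l=e^{\mu\tau l}\operatorname{Re}(Q_\zeta(l\tau)Y).$$
Summing over $l$ proves the last assertion. $\square$

### 2.2 Linear vector fields and their suspensions

Let $G$ be a connected Lie group and $\mathcal X$ a *linear* vector field, that is, one whose flow $\varphi_t$ consists of automorphisms. Then $d\varphi_t=e^{t\mathcal D}$ for a derivation $\mathcal D$. The signs of the real parts of its eigenvalues give a decomposition $\mathfrak g=\mathfrak g^+\oplus\mathfrak g^0\oplus\mathfrak g^-$. The dynamical subgroups $G^\pm$ and $G^0$ of [1] have these Lie algebras. We write $G_1^{+,0}$ for the connected subgroup with Lie algebra $\mathfrak g^+\oplus\mathfrak g^0$.

As in [5], we use the suspension $\hat G=G\rtimes_\varphi\mathbb R$. Its Lie algebra is $\hat{\mathfrak g}=\mathfrak g\oplus\mathbb R\partial$, with $[\partial,Y]=\mathcal DY$. The nilradical $\mathfrak n$ of $\mathfrak g$ is an ideal of $\hat{\mathfrak g}$. A superscript $\mathfrak s$ will denote the centralizer of $\mathfrak s$.

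**2.2 Definition.** An *adapted triple* $(W,\mathfrak c,\mathfrak s)$ consists of $W\in\partial+\mathfrak g$, a subalgebra $\mathfrak c\subset\mathfrak g$ and a Levi subalgebra $\mathfrak s\subset\mathfrak g$, such that $\hat{\mathfrak c}=\mathfrak c\oplus\mathbb RW$ is a nilpotent subalgebra and
$$\hat{\mathfrak g}=\mathfrak n+\mathfrak s+\hat{\mathfrak c}^{\mathfrak s}.\tag{2}$$

If $G$ is nilpotent, $(\partial,0,0)$ is adapted.

**2.3 Lemma.** *Every regular element $W$ of $\hat{\mathfrak g}$ lying in $\partial+\mathfrak g$ belongs to an adapted triple. There is also an adapted triple with $[\hat{\mathfrak c},\mathfrak s]=0$.*

**Proof.** Let $\mathcal B$ be the semisimple part of $\operatorname{ad}W$. By regularity, $\hat{\mathfrak c}=\ker\mathcal B$ is a Cartan subalgebra, and it contains $W$. Put $\mathfrak c=\hat{\mathfrak c}\cap\mathfrak g$. A completely reducible group of automorphisms preserves some Levi subalgebra [15]. Applied to $\{e^{t\mathcal B}\}$, this gives a $\mathcal B$-invariant Levi subalgebra $\mathfrak s$ of $\hat{\mathfrak g}$. It is also a Levi subalgebra of $\mathfrak g$.

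Let $\hat{\mathfrak r}$ be the radical of $\hat{\mathfrak g}$. The ideal $[\hat{\mathfrak g},\hat{\mathfrak r}]$ is nilpotent and lies in $\mathfrak g$, hence in $\mathfrak n$. So $\mathfrak s$ and $\mathcal B$ act trivially on $\hat{\mathfrak r}/\mathfrak n$. Complete reducibility of $\mathfrak s$ gives $\hat{\mathfrak r}=\mathfrak n+\hat{\mathfrak r}^{\mathfrak s}$. Since $\mathcal B$ is semisimple and preserves $\hat{\mathfrak r}^{\mathfrak s}$,
$$\hat{\mathfrak r}^{\mathfrak s}=(\hat{\mathfrak r}^{\mathfrak s}\cap\ker\mathcal B)+\mathcal B\hat{\mathfrak r}^{\mathfrak s}\subset\hat{\mathfrak c}^{\mathfrak s}+\mathfrak n.$$
This proves (2). By (2), there is $W_0\in\hat{\mathfrak c}^{\mathfrak s}\cap(\partial+\mathfrak g)$. The triple $(W_0,\mathfrak c^{\mathfrak s},\mathfrak s)$ proves the second assertion. $\square$

### 2.3 Lengths on Lie groups

We use the following known facts.

**(L1)** Passing to a closed cocompact subgroup, with a word length if it is disconnected, preserves lengths up to $\simeq$. So does dividing by a compact normal subgroup. This is the Švarc–Milnor lemma.

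**(L2)** In a simply connected nilpotent group $N$ of step at most $r$, we have $|\exp X|_N\simeq\sum_{j=1}^r\operatorname{dist}(X,\mathfrak n^{j+1})^{1/j}$ ([11]; see also [4]).

**(L3)** Let $T$ be simply connected and solvable, with all $\operatorname{ad}X$ having real eigenvalues. Such a group is called *triangular*. It is isomorphic to a closed group of real upper triangular matrices, its exponential map is bijective, and its center is a vector group [10, Chapter 2]. If $\mathfrak e$ is the stable term of its lower central series, then $|\exp Z|_T\preceq\log(1+\|Z\|)$ for $Z\in\mathfrak e$ ([18]; see [6, Lemma 2.5 and Theorem 6.1]).

**(L4)** For connected $H$, the group $\operatorname{Aut}(H)$ is closed in $\operatorname{Aut}(\mathfrak h)$. Its Lie algebra contains the elliptic, hyperbolic and nilpotent parts of each of its elements ([2]; this also follows from [7, Theorem 2.2(ii)]).

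**(L5)** In a real semisimple Lie algebra, a solvable subalgebra acting with real eigenvalues lies in the Lie algebra of the factor $AN$ of some Iwasawa decomposition [16].

## 3 Lengths along nilpotent subgroups

In this section we extend (L2) to nilpotent subgroups, closed or not, of any connected Lie group. The reduction to triangular groups follows the method of [6]. We give the details because the subgroup must be followed through each step.

**3.1 Proposition.** *Let $H$ be a connected Lie group, $\mathfrak m$ a nilpotent Lie algebra and $f:\mathfrak m\to\mathfrak h$ a homomorphism. There are $r\ge1$ and ideals*
$$\mathfrak m=\mathfrak m_1\supset\dots\supset\mathfrak m_{r+1}=\mathfrak m_{r+2}=\dots\supset\mathfrak m_\infty,\qquad[\mathfrak m_i,\mathfrak m_j]\subset\mathfrak m_{i+j},$$
*such that the seminorms $q_j=\operatorname{dist}(\cdot,\mathfrak m_{j+1})$ and $q_\infty=\operatorname{dist}(\cdot,\mathfrak m_\infty)$ satisfy*
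$$|\exp fY|_H\simeq\sum_{j=1}^rq_j(Y)^{1/j}+\log(1+q_\infty(Y)),\qquad Y\in\mathfrak m.\tag{3}$$
*The ideal $\mathfrak m_\infty$ may be smaller than $\mathfrak m_{r+1}$.*

**Proof.** *Step 1: reduction to real eigenvalues.* Let $\mathfrak l\subset\mathfrak h$ be a nilpotent subalgebra, with generalized weight spaces $\mathfrak h_\beta\subset\mathfrak h_{\mathbb C}$. For $Z\in\mathfrak l$, the elliptic part $\theta(Z)$ of $\operatorname{ad}Z$ acts on $\mathfrak h_\beta$ by $i\operatorname{Im}\beta(Z)$. Thus $\theta$ is linear and vanishes on $[\mathfrak l,\mathfrak l]$. Its values commute and annihilate $\mathfrak l$. By (L4), the closure $K_{\mathfrak l}$ of $e^{\theta(\mathfrak l)}$ is a compact torus in $\operatorname{Aut}(H)$.

Take $\mathfrak l=f(\mathfrak m)$. Then $f'Y=fY-\theta(fY)$ is a homomorphism into the Lie algebra of $H\rtimes K_{\mathfrak l}$. We have $\exp f'Y\in(\exp fY)K_{\mathfrak l}$, and $\operatorname{ad}f'Y$ has real eigenvalues. By (L1), we may therefore assume that every $\operatorname{ad}fY$ has real eigenvalues.

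*Step 2: reduction to a solvable group.* Let $\pi$ map $H$ onto the adjoint group of $\mathfrak h/\operatorname{rad}\mathfrak h$. By (L5), $\pi(\exp f\mathfrak m)$ lies in an Iwasawa subgroup $AN$. The subgroup $\pi^{-1}(AN)$ is closed and cocompact. Its identity component $B$ is solvable and contains $\exp f\mathfrak m$.

If $S$ is a Levi subgroup of $H$, then $\pi^{-1}(AN)=B\,Z(S)$. The center $Z(S)$ is finitely generated. Its subgroup $Z(S)\cap Z(H)$ has finite index, because the linear semisimple group $\operatorname{Ad}(S)$ has finite center. Hence there is a central subgroup $\Delta\cong\mathbb Z^k$ of $H$ such that $\Delta\cap B=\{e\}$ and $B\Delta$ has finite index in $\pi^{-1}(AN)$. The group $B\Delta\cong B\times\mathbb Z^k$ is closed and cocompact in $H$. So $|\cdot|_B\simeq|\cdot|_H$ on $B$, and we may replace $H$ by $B$.

*Step 3: reduction to a triangular group.* Now let $\mathfrak l$ be a Cartan subalgebra of $\mathfrak b$, so that $\mathfrak b=\mathfrak l+[\mathfrak b,\mathfrak b]$. Let $K=K_{\mathfrak l}\subset\operatorname{Aut}(B)$. By Lie's theorem, each weight $\beta$ of $\mathfrak l$ comes from a unique diagonal character $\chi_\beta:B\to\mathbb C^*$ of the adjoint representation. Let $\Theta(b)$ act on $\mathfrak b_\beta$ by $\chi_\beta(b)/|\chi_\beta(b)|$. This defines a homomorphism $\Theta:B\to K$. It is $K$-invariant, since $K$ acts trivially on $\mathfrak b/[\mathfrak b,\mathfrak b]$. Therefore
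$$T=\{(b,\Theta(b)^{-1}):b\in B\}$$
is a closed, connected, cocompact subgroup of $B\rtimes K$.

The solvable algebra $\mathfrak t$ is spanned by $[\mathfrak b,\mathfrak b]$ and the elements $Z-\theta(Z)$, $Z\in\mathfrak l$, so its adjoint weights are real. It contains $f(\mathfrak m)$, because $d\Theta\circ f=0$ by Step 1. Write $T=\tilde T/\Delta'$ with $\tilde T$ triangular, and let $V$ be the span of $\Delta'$ in the center of $\tilde T$. The map $T\to\tilde T/V$ has compact kernel and triangular image. By (L1), we may assume that $H=T$ is triangular.

*Step 4: the triangular case.* Choose $r\geq1$ with $\mathfrak t^{r+1}=\mathfrak e$, and put $\mathfrak m_j=f^{-1}(\mathfrak t^j)$ and $\mathfrak m_\infty=\ker f$. It suffices to show that
$$|\exp X|_T\simeq\rho(X)+\log(1+\|X\|),\qquad\text{where }\rho(X)=\sum_{j=1}^r\operatorname{dist}(X,\mathfrak t^{j+1})^{1/j}.$$

Realize $T$ by upper triangular matrices and put $\Lambda(g)=\log(\|g\|+\|g^{-1}\|)$. This function is subadditive and symmetric, and $\Lambda(g)\preceq|g|_T$. The entries of a function of a triangular matrix are sums of products of its off-diagonal entries with divided differences of the function at the diagonal entries. Applying this to $\log$ and to $\exp$ gives
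$$\log(1+\|X\|)\preceq\Lambda(\exp X)\preceq\|\operatorname{diag}X\|+\log(1+\|X\|).$$
Moreover, $\|\operatorname{diag}X\|\lesssim\rho(X)$, since the diagonal vanishes on $\mathfrak t^2$.

By (L2), the image of $\exp X$ in $T/\exp\mathfrak e$ has length $\simeq\rho(X)$. The lower bound follows. Lifting a shortest path from this quotient, we write $\exp X=w\exp Z$ with $|w|_T\preceq\rho(X)$ and $Z\in\mathfrak e$. By (L3),
$$|\exp Z|_T\preceq\log(1+\|Z\|)\preceq\Lambda(w)+\Lambda(\exp X)\preceq\rho(X)+\log(1+\|X\|),$$
which gives the upper bound. $\square$

From now on, $F:G\to H$ is a homomorphism of connected Lie groups and $\ell(g)=|F(g)|_H$. For each nilpotent subalgebra $\mathfrak m\subset\mathfrak g$, we fix any ideals satisfying Proposition 3.1 for $f=dF|_{\mathfrak m}$. The *size* of a piecewise continuous curve $\xi:[0,L]\to\mathfrak m$ is
$$\langle\xi\rangle=1+\sum_{j=1}^r\Big(\int_0^Lq_j(\xi)\Big)^{1/j}+\log\Big(1+\int_0^Lq_\infty(\xi)\Big).$$

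**3.2 Lemma.** *The following hold, with constants independent of $L$ and of the curves.*

1. *If $\delta g=\xi$, then $\max\ell(g)\lesssim\langle\xi\rangle$.*
2. *If $\mathfrak m$ is an ideal and $w:[0,L]\to G$ is continuous, then $\langle\operatorname{Ad}(w)\xi\rangle\lesssim\langle\xi\rangle+\max\ell(w)$.*

**Proof.** For $R\ge1$, put $\|Y\|_R=\sum_{j\le r}R^{-j}q_j(Y)$. Decomposing vectors orthogonally along the filtration gives $q_j([X,Y])\lesssim\sum_{a+b\le j}q_a(X)q_b(Y)$. Hence
$$\|[X,Y]\|_R\lesssim\|X\|_R\|Y\|_R$$
uniformly in $R$. The same inequality holds for $q_\infty$, since $\mathfrak m_\infty$ is an ideal.

1. Take $R=\langle\xi\rangle$, so that $\int\|\xi\|_R\le r$ and $\int q_\infty(\xi)\le e^R$. Let $p$ be the step of $\mathfrak m$. By the Magnus expansion [20], $g(s)=\exp Y$, where $Y$ is a fixed linear combination of iterated integrals of brackets of at most $p$ values of $\xi$. Thus $\|Y\|_R\lesssim1$ and $q_\infty(Y)\lesssim e^{pR}$. By (3), $\ell(g(s))\lesssim R$.

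2. Take $R=\langle\xi\rangle+\max\ell(w)$ and $q=\|\cdot\|_R+e^{-R}q_\infty$. If $q(Y)\le1$, then (3) gives $\ell(\exp Y)\lesssim R$. By the triangle inequality, $\ell(\exp\operatorname{Ad}(w)Y)\lesssim R$. Using (3) again, and then homogeneity, we obtain for all $Y$
$$q_j(\operatorname{Ad}(w)Y)\le CR^jq(Y),\qquad q_\infty(\operatorname{Ad}(w)Y)\le e^{CR}q(Y).$$
Since $\int q(\xi)\le r+1$, the assertion follows. $\square$

## 4 Linear control systems

A *linear control system* (LCS) on a connected Lie group $G$ is a system
$$\dot g=\mathcal X(g)+\sum_{i=1}^mu_i(t)Y^i(g),\tag{$\Sigma_G$}$$
with $\mathcal X$ linear and the $Y^i$ right-invariant. The controls $u\in\mathcal U$ are piecewise constant, with values in a compact convex set $\Omega$ such that $0\in\operatorname{int}\Omega$. We write $\phi(t,g,u)$ for the solutions and $\mathcal O^+(e)$ for the set reachable from $e$. The *Lie algebra rank condition* (LARC) says that no proper $\mathcal D$-invariant subalgebra contains all the $Y^i$. We study
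$$\gamma_F(t)=\sup_{u\in\mathcal U}|F(\phi(t,e,u))|_H.$$
This function is nondecreasing, because the system can wait at $e$.

In $\hat G$, the curve $\hat\phi(t,u)=\phi(t,e,u)\exp(t\partial)$ solves the right-invariant equation $\dot x=(\partial+\sum u_iY^i)x$. Therefore
$$\mathcal S=\{\hat\phi(t,u):t>0,\ u\in\mathcal U\}$$
is a semigroup. Under the LARC, $\partial$ and the $Y^i$ generate $\hat{\mathfrak g}$, so $e\in\overline{\operatorname{int}\mathcal S}$ by the accessibility theorem [13, Chapter 3].

If $a,b\in\mathcal S$ have the same $\mathbb R$-coordinate $T$, repeating their controls gives $T$-periodic $u,v\in\mathcal U$ with
$$a^nb^{-n}=\phi(nT,e,u)\,\phi(nT,e,v)^{-1},\qquad n\ge1.\tag{4}$$

### 4.1 The escape rate of an output

Fix an adapted triple and put $A_s=e^{s\operatorname{ad}W}$. This flow preserves the nilpotent algebras $\mathfrak c$ and $\mathfrak n$. For $\mathfrak m\in\{\mathfrak c,\mathfrak n\}$ and $j\in\{1,\dots,r,\infty\}$, where $r=r(\mathfrak m)$, let
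$$\nu_j^{\mathfrak m}(s)=\max_{Y\in\mathfrak m,\ \|Y\|\le1}q_j(A_sY),\qquad I_j^{\mathfrak m}(t)=\int_0^t\nu^{\mathfrak m}_j(s)\,ds.$$
Let $\kappa=1$ if the semisimple algebra $dF(\mathfrak s)$ is noncompact, and $\kappa=0$ otherwise. Define
$$\Gamma(t)=1+\kappa t+\sum_{\mathfrak m\in\{\mathfrak c,\mathfrak n\}}\Big(\sum_{j=1}^rI_j^{\mathfrak m}(t)^{1/j}+\log\big(1+I^{\mathfrak m}_\infty(t)\big)\Big).\tag{5}$$

By Lemma 2.1, each unbounded term of (5) has order $\log t$ or $t^\alpha e^{\lambda t}$, with $\alpha\in\mathbb Q_{\ge0}$ and $\lambda\ge0$. Any two such orders are comparable. So $\Gamma$ has the order of one of its terms, which we call *dominant*, and $\Gamma(t+1)\lesssim\Gamma(t)$.

**4.1 Lemma.** *For every adapted triple and every LCS with drift $\mathcal X$, we have $\gamma_F\lesssim\Gamma$.*

**Proof.** Fix $t$ and $u$. The curve $x(s)=\hat\phi(t,u)\hat\phi(t-s,u)^{-1}$, $s\in[0,t]$, joins $e$ to $\hat\phi(t,u)$ and satisfies $\delta x=\partial+\sum u_i(t-s)Y^i$. By (2), we can write
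$$\delta x=v_{\mathfrak n}+v_{\mathfrak s}+(W+v_{\mathfrak c}),\qquad W+v_{\mathfrak c}\in\hat{\mathfrak c}^{\mathfrak s},$$
where $v_{\mathfrak n},v_{\mathfrak s},v_{\mathfrak c}$ take values in $\mathfrak n,\mathfrak s,\mathfrak c$ and are bounded independently of $t$ and $u$.

Let $\delta a=v_{\mathfrak s}$ and $\delta b=W+v_{\mathfrak c}$. Since $b$ centralizes $\mathfrak s$, we have $\delta(ab)=\delta x-v_{\mathfrak n}$. Put $c(s)=b(s)\exp(-sW)$ and $y=x(ab)^{-1}$. By (1),
$$\delta c=A_sv_{\mathfrak c},\qquad\delta y=\operatorname{Ad}(ac)A_sv_{\mathfrak n},\qquad\hat\phi(t,u)\exp(-tW)=y(t)a(t)c(t).$$

We have $\max\ell(a)\lesssim1+\kappa t$, because $F(a)$ stays in a compact semisimple group when $\kappa=0$. The first part of Lemma 3.2 gives $\max\ell(c)\lesssim\Gamma(t)$. Both parts together then give $\ell(y(t))\lesssim\Gamma(t)$. Hence
$$\ell\big(\hat\phi(t,u)\exp(-tW)\big)\lesssim\Gamma(t).$$
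Apply this to $u$ and to the zero control, and use $\phi(t,e,u)=\hat\phi(t,u)\hat\phi(t,0)^{-1}$. $\square$

The identity need not be interior to $\mathcal O^+(e)$, so for the lower bound we perturb a periodic control instead of the zero control.

**4.2 Lemma.** *Suppose that $\exp(\tau W)\in\operatorname{int}\mathcal S$ for some $\tau>0$. Then there are $T>0$ and a finite set $\mathcal U_0$ of $T$-periodic controls such that*
$$\Gamma(nT)\preceq\max_{u\in\mathcal U_0}\ell(\phi(nT,e,u)),\qquad n\ge1.$$
*In particular, $\Gamma\preceq\gamma_F$.*

**Proof.** The last assertion follows from the first, from monotonicity and from $\Gamma(t+1)\lesssim\Gamma(t)$. We may assume that $\Gamma$ is unbounded, and it suffices to consider large $n$.

*Case 1: the dominant term comes from some $I_j^{\mathfrak m}$.* After moving $\tau$ slightly, Lemma 2.1 provides a sequence $(Y_l)$ in $\mathfrak m$ for the seminorm $q_j$. Let $k$ be its period and put $T=k\tau$. For small $|\varepsilon|$, all the elements $\exp(\varepsilon Y_l)\exp(\tau W)$ lie in $\mathcal S$. So does their product, taken from left to right,
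$$a_\varepsilon=\prod_{l=0}^{k-1}\exp(\varepsilon Y_l)\exp(\tau W),$$
and its $\mathbb R$-coordinate is $T$. Moving the factors $\exp(\tau W)$ to the right gives
$$a_\varepsilon^na_0^{-n}=\prod_{l=0}^{nk-1}\exp(\varepsilon A_{l\tau}Y_l)=\exp Z_n(\varepsilon).$$

By the Baker–Campbell–Hausdorff formula, $Z_n$ is an $\mathfrak m$-valued polynomial with $Z_n'(0)=\sum_{l<nk}A_{l\tau}Y_l$. Its degree is at most the step $p$ of $\mathfrak m$, whatever $n$ is. Fix small distinct numbers $\varepsilon_0,\dots,\varepsilon_p$. Lagrange interpolation expresses $Z_n'(0)$ as a linear combination of the $Z_n(\varepsilon_i)$, with coefficients independent of $n$. Hence
$$\max_iq_j(Z_n(\varepsilon_i))\gtrsim q_j(Z_n'(0))\gtrsim I_j^{\mathfrak m}(nT).$$
Now (3) gives $\Gamma(nT)\preceq\max_i\ell(a_{\varepsilon_i}^na_0^{-n})$, and we conclude by (4).

*Case 2: the dominant term is $\kappa t$.* Choose a noncompact simple ideal $\mathfrak s'$ of $\mathfrak s$ with $dF(\mathfrak s')\ne0$. Regarding $\mathfrak s'$ as a quotient of $\hat{\mathfrak g}$, we obtain a homomorphism $\pi$ of $\hat G$ onto the adjoint group $S'$ of $\mathfrak s'$.

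Since $dF(\mathfrak s)\cap dF(\operatorname{rad}\mathfrak g)=0$, the projection $\mathfrak g\to\mathfrak s'$ vanishes on $\ker dF$. So $\pi|_G$ is a subquotient of the representation $\operatorname{Ad}\circ F$, and
$$\|\pi(g)\|\le Ce^{C\ell(g)},\qquad g\in G.\tag{6}$$

The open semigroup $\mathcal S'=\pi(\operatorname{int}\mathcal S)$ contains an element of spectral radius greater than $1$. We check this by Burnside's trace argument. Otherwise, $|\operatorname{tr}(xy)|\le\dim\mathfrak s'$ for all $x,y\in\mathcal S'$. By analyticity, $\mathcal S'$ and $S'$ span the same matrix algebra. This algebra is closed under transposition for the inner product given by a Cartan involution, so its trace form is nondegenerate. Thus $\mathcal S'$ is bounded. Its closure is a compact subsemigroup of the closed group $S'\subset\mathrm{SL}(\mathfrak s')$, hence a compact subgroup with nonempty interior. This is impossible, as $S'$ is connected and noncompact.

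Take $b\in\operatorname{int}\mathcal S$ such that $\pi(b)$ has spectral radius $\varrho>1$. The hyperbolic part of $\pi(b)$ is $e^{\operatorname{ad}Z}$ for some $Z\in\mathfrak s'$. For small $\varepsilon>0$, the element $a=\exp(\varepsilon Z)b$ lies in $\mathcal S$, and $\pi(a)$ has spectral radius $\varrho^{1+\varepsilon}$. For large $n$,
$$\|\pi(a^nb^{-n})\|\ge\|\pi(a)^n\|\,/\,\|\pi(b)^n\|\ge\varrho^{\varepsilon n/2}.$$
By (6), $n\preceq\ell(a^nb^{-n})$, and we conclude by (4). $\square$

**4.3 Theorem.** *Let $\Sigma_G$ satisfy the LARC and let $F:G\to H$ be any homomorphism of connected Lie groups. Then $\gamma_F\simeq\Gamma$ for every adapted triple. Moreover:*

1. *Either $\gamma_F\simeq\log t$, or $\gamma_F\simeq t^\alpha e^{\lambda t}$ with $\alpha\in\mathbb Q_{\ge0}$ and $\lambda\ge0$.*
2. *This order is the same for all LCSs with drift $\mathcal X$ that satisfy the LARC.*
3. *If $\gamma_F$ is unbounded, some periodic $u\in\mathcal U$ satisfies*
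$$\limsup_{t\to\infty}\frac{|F(\phi(t,e,u))|_H}{\gamma_F(t)}>0.$$

**Proof.** We know that $e\in\overline{\operatorname{int}\mathcal S}$, that $\exp$ is a diffeomorphism near $0$, and that regular elements form a dense cone. Hence $\exp(\tau W)\in\operatorname{int}\mathcal S$ for some $\tau>0$ and some regular $W\in\partial+\mathfrak g$. Complete $W$ to an adapted triple by Lemma 2.3. Lemmas 4.1 and 4.2 give $\gamma_F\simeq\Gamma$ for this triple, and so item 1. They also give item 3, since $\mathcal U_0$ is finite.

Let $(W',\mathfrak c',\mathfrak s')$ be another adapted triple, with function $\Gamma'$. Consider the LCS with drift $\mathcal X$ whose control vectors form a basis of $\mathfrak g$. Take its range so large that $W'-\partial$ is an interior control value, and call its escape function $\gamma'_F$. Using constant controls, we see that $\exp(\tau W')$ is interior to its semigroup for small $\tau>0$. The two lemmas give
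$$\Gamma'\preceq\gamma_F'\lesssim\Gamma\qquad\text{and}\qquad\Gamma\preceq\gamma_F\lesssim\Gamma'.$$
Thus $\gamma_F\simeq\Gamma'$. Item 2 follows, because (5) does not involve the $Y^i$ or $\Omega$. $\square$

**4.4 Corollary.** *Let $G$ be simply connected and nilpotent of step $r\ge1$, and assume that $\mathcal D$ is nilpotent. Let $n_j$ be the least integer with $\mathcal D^{n_j}\mathfrak g\subset\mathfrak g^{j+1}$. Under the LARC,*
$$\gamma_{\mathrm{id}}\simeq t^\alpha,\qquad\alpha=\max_{1\le j\le r}\frac{n_j}{j}.$$

**Proof.** Use the triple $(\partial,0,0)$. By (L2), we may take $\mathfrak m_j=\mathfrak g^j$ and $\mathfrak m_\infty=0$ for $\mathfrak m=\mathfrak g$. Then $I_j\asymp t^{n_j}$ and $I_\infty=I_r$. $\square$

### 4.2 The escape rate of the state

Let now $F=\mathrm{id}$, and fix an adapted triple with $[\hat{\mathfrak c},\mathfrak s]=0$. The gaps arise because the first layers of the filtrations control all the others. Put
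$$\eta(s)=\kappa+\nu_1^{\mathfrak c}(s)+\nu_1^{\mathfrak n}(s).$$

**4.5 Lemma.** *Let $\mathfrak m\in\{\mathfrak c,\mathfrak n\}$. The ideals $\mathfrak m_j$ and $\mathfrak m_\infty$ are $A_s$-invariant, and the following hold on $s\ge0$.*

1. *For $j\le r$, the norm of $A_s$ on $\mathfrak m_j/\mathfrak m_{j+1}$ is $\lesssim\eta(s)^j$.*
2. *If $\mathfrak m_{r+1}\ne\mathfrak m_\infty$, then $\inf\eta>0$.*

**Proof.** Conjugation by $\exp(sW)$ is a bi-Lipschitz automorphism $\psi_s$ of $G$. By (3), a vector $Y$ lies in $\mathfrak m_j$ exactly when $|\exp xY|=O(x^{1/j})$ as $x\to\infty$. It lies in $\mathfrak m_\infty$ exactly when $|\exp xY|$ is bounded. This proves the invariance.

Join $e$ to $g$ by a unit-speed geodesic $z$ of length $L=|g|$. Write $\delta z=v_{\mathfrak n}+v_{\mathfrak s}+v_{\mathfrak c}$, with uniformly bounded terms. Since $[\hat{\mathfrak c},\mathfrak s]=0$, formula (1) gives $\psi_s\circ z=yac$, where
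$$\delta a=v_{\mathfrak s},\qquad\delta c=A_sv_{\mathfrak c},\qquad\delta y=\operatorname{Ad}(ac)A_sv_{\mathfrak n}.$$
Here $s$ is fixed along the curves. By Lemma 3.2,
$$|\psi_s(g)|\lesssim1+\kappa L+\sum_{\mathfrak m}\Big(\sum_{j=1}^r\big(L\nu_j^{\mathfrak m}(s)\big)^{1/j}+\log\big(1+L\nu^{\mathfrak m}_\infty(s)\big)\Big).$$
Consequently, with $C$ independent of $s$,
$$|\psi_s(g)|\le\big(C\eta(s)+o(1)\big)|g|\qquad\text{as }|g|\to\infty.\tag{7}$$

Apply (7) to $g=\exp xY$ and let $x\to\infty$. If $Y\in\mathfrak m_j\setminus\mathfrak m_{j+1}$, the right side of (3) at $xY$ is asymptotic to $(xq_j(Y))^{1/j}$, and likewise for $A_sY$. Hence $q_j(A_sY)\lesssim\eta(s)^jq_j(Y)$. If $Y\in\mathfrak m_{r+1}\setminus\mathfrak m_\infty$, the right side of (3) is asymptotic to $\log x$ at both $xY$ and $xA_sY$. Hence $1\lesssim\eta(s)$. $\square$

We next construct the fractional exponents. The idea is to thread one long Jordan chain through all the layers of a nilpotent algebra. Long chains over a short abelianization also arise in the study of class bounds for Hall's nilpotency criterion [19]. Here the chain must be balanced, so that none of its segments gives a larger exponent than the whole.

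**4.6 Proposition.** *For every rational $\alpha\ge2$, there is an LCS satisfying the LARC with $\gamma_{\mathrm{id}}\simeq t^\alpha$. Its group is simply connected and nilpotent, with abelian commutator subgroup.*

**Proof.** Choose an integer $b\ge1$ with $b\alpha\in\mathbb Z$. Put
$$d_1=\lfloor\alpha\rfloor,\qquad d_l=\lfloor l\alpha\rfloor-\lfloor(l-1)\alpha\rfloor-1\quad(2\le l\le b).$$
Since $\alpha\ge2$, all the $d_l$ are positive. By telescoping, any $k$ consecutive ones satisfy
$$d_l+\dots+d_{l+k-1}+(k-1)\le k\alpha,\tag{8}$$
with equality for $l=1$ and $k=b$.

Let $M$ be the free module over $\mathbb R[x,y]/(x,y)^b$ with basis $e_{l,i}$, where $1\le l\le b$ and $1\le i\le d_l$. Define
$$\mathfrak g=\mathbb RX\oplus\mathbb RY\oplus M,\qquad[X,v]=xv,\quad[Y,v]=yv\quad(v\in M),$$
with $[X,Y]=0$ and $[M,M]=0$. Then $\mathfrak g^{j+1}=(x,y)^jM$ for $j\ge1$, so $\mathfrak g$ is nilpotent of step $b$. Set
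$$\mathcal DX=Y,\qquad\mathcal DY=0,\qquad\mathcal D(fe_{l,i})=y\,\frac{\partial f}{\partial x}\,e_{l,i}+fe'_{l,i},$$
where
$$e'_{l,i}=\begin{cases}e_{l,i+1},&i<d_l,\\ xe_{l+1,1},&i=d_l,\ l<b,\\0,&i=d_b,\ l=b.\end{cases}$$
This is a derivation, because $\mathcal D(xv)=yv+x\mathcal Dv$ and $\mathcal D(yv)=y\mathcal Dv$.

In the monomial basis, $\mathcal D$ has nonnegative entries. So $n_j$ is the largest number of terms in a chain of basis vectors of $\mathfrak g/\mathfrak g^{j+1}$, each occurring in the image of the previous one. The chain $X,Y$ has $2\le j\alpha$ terms.

Consider a chain in $M$ that starts at a monomial of degree $h$ and meets $k$ values of the index $l$. Its last monomial has degree $h+k-1$, so $h+k\le j$. At most $d_l+\dots+d_{l+k-1}-1$ steps change the pair of indices. Every other step turns an $x$ into a $y$, and there are at most $h+k-1$ of these. By (8), the chain has at most $k\alpha+h\le j\alpha$ terms. Hence $\mathcal D$ is nilpotent and $n_j\le j\alpha$.

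For $j=b$, the chain from $e_{1,1}$ to $x^{b-1}e_{b,d_b}$ and then to $y^{b-1}e_{b,d_b}$ has exactly $b\alpha$ terms. Therefore $\max_jn_j/j=\alpha$. Take the simply connected group of $\mathfrak g$ and a basis of control vectors, and apply Corollary 4.4. $\square$

For instance, if $\alpha=5/2$ and $b=2$, the longest chain is $e_{1,1},e_{1,2},xe_{2,1},xe_{2,2},ye_{2,2}$. A central coordinate reaches size $t^5$, which lies at distance $t^{5/2}$, while the abelianization grows only like $t^2$.

**4.7 Theorem.** *Let $\Sigma_G$ satisfy the LARC. Let $F$ be the identity or, more generally, a surjective homomorphism with $\varphi$-invariant kernel. Then $\gamma_F$ is equivalent under $\simeq$ to exactly one of*
$$1,\qquad t,\qquad t^\alpha\quad(\alpha\in\mathbb Q,\ \alpha\ge2),\qquad t^ke^{\lambda t}\quad(k\in\mathbb Z_{\ge0},\ \lambda>0).$$
*Each of these occurs with $F=\mathrm{id}$ on a simply connected nilpotent group.*

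**Proof.** The outputs are the trajectories of the LCS induced on $H$, which satisfies the LARC. So we may assume $F=\mathrm{id}$. By Lemma 2.1, either $\eta\equiv0$ or $\eta(s)\asymp(1+s)^de^{\mu s}$. By (5), $\Gamma(t)\ge\int_0^t\eta$.

Fix $\mathfrak m\in\{\mathfrak c,\mathfrak n\}$ and drop it from the notation. The number $\nu_j(s)$ is the norm of $A_s$ on $\mathfrak m/\mathfrak m_{j+1}$, and $\nu_1\le\eta$. Apply variation of constants to the invariant subspace $\mathfrak m_j/\mathfrak m_{j+1}$. Together with Lemma 4.5, this gives, for $2\le j\le r$,
$$\nu_j(s)\lesssim\eta(s)^j+\nu_{j-1}(s)+\int_0^s\eta(s-x)^j\,\nu_{j-1}(x)\,dx.\tag{9}$$
The logarithmic terms of (5) are always $O(t)$. We use (9) inductively in four cases.

- If $\eta\equiv0$ or $\mu<0$, then $\kappa=0$ and $\nu_1,\dots,\nu_r$ decay exponentially. The second part of Lemma 4.5 gives $\nu_\infty=\nu_r$. Hence $\Gamma$ is bounded.
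- If $\mu=0$ and $d=0$, then $\nu_j(s)\lesssim(1+s)^{j-1}$. Hence $I_j\lesssim t^j$ and $\Gamma\asymp t$.
- If $\mu=0$ and $d\ge1$, then $\nu_1,\dots,\nu_r$ grow at most polynomially, and $\Gamma\gtrsim t^2$. Hence $\Gamma\asymp t^\alpha$ with rational $\alpha\ge2$.
- If $\mu>0$, then $\eta(s-x)\lesssim\eta(s)e^{-\mu x}$ for $0\le x\le s$, and $e^{-j\mu x}\eta(x)^{j-1}$ is integrable on $[0,\infty)$. So $\nu_j\lesssim\eta^j$. Hence $I_j(t)\lesssim\eta(t)^j$ and $\Gamma\asymp t^de^{\mu t}$.

Theorem 4.3 now gives the list. To realize it, consider on $\mathbb R^n$ the system
$$\dot x_i=\mu x_i+x_{i+1}\quad(i<n),\qquad\dot x_n=\mu x_n+u,\qquad|u|\le1.\tag{10}$$
Both $\sup_u\|x(t)\|$ and $\sup_u|x_1(t)|$ have the order of $\int_0^ts^{n-1}e^{\mu s}ds$. This gives $1$, $t$ and $t^ke^{\lambda t}$. Proposition 4.6 gives the remaining orders. $\square$

## 5 BIBO stability

Following [1], we call $\Sigma_G$ *BIBO stable relative to $F$* if the set $\{F(\phi(t,e,u)):t\ge0\}$ is bounded for each $u\in\mathcal U$. We understand boundedness in $H$.

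### 5.1 A criterion for arbitrary homomorphisms

**5.1 Theorem.** *Let $\Sigma_G$ satisfy the LARC and let $F:G\to H$ be any homomorphism of connected Lie groups. Then the statements below are equivalent.*

1. *$F(G_1^{+,0})$ is relatively compact in $H$.*
2. *$F(\mathcal O^+(e))$ is bounded.*
3. *$\Sigma_G$ is BIBO stable relative to $F$.*
4. *$|F(\phi(t,e,u))|_H=o(\log t)$ for every periodic $u\in\mathcal U$.*

**Proof.** The implications $2\Rightarrow3\Rightarrow4$ are clear, and $4\Rightarrow2$ follows from Theorem 4.3.

$(1\Rightarrow2)$ With $x$ as in the proof of Lemma 4.1, put $g(s)=x(s)\exp(-s\partial)$. Then $g(t)=\phi(t,e,u)$, and (1) gives
$$\delta g=e^{s\mathcal D}(v_++v_-),$$
with $v_+\in\mathfrak g^+\oplus\mathfrak g^0$ and $v_-\in\mathfrak g^-$ uniformly bounded. Let $\delta w=e^{s\mathcal D}v_+$ and $y=gw^{-1}$. The curve $w$ lies in $G_1^{+,0}$, and $\delta y=\operatorname{Ad}(w)e^{s\mathcal D}v_-$.

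By hypothesis, $F(w)$ and $\operatorname{Ad}F(w)$ are uniformly bounded. So the speed of $F\circ y$ decays exponentially, uniformly in $t$ and $u$. Hence $F(g)=F(y)F(w)$ is uniformly bounded.

$(2\Rightarrow1)$ Let $G'$ be a connected Lie subgroup with $\mathcal D$-invariant Lie algebra. Consider an LCS on $G'$ with the restricted drift and a basis of control vectors. Its trajectories are trajectories of an LCS on $G$ with drift $\mathcal X$ that satisfies the LARC. By Theorem 4.3, applied first to $G$ and then to $G'$, the function $\Gamma$ of every adapted triple of $G'$ is bounded.

Let $N$ be the nilradical of $G_1^{+,0}$. Take first $G'=N$, with the triple $(\partial,0,0)$. The eigenvalues of $\mathcal D$ on its Lie algebra have nonnegative real parts. By Lemma 2.1, boundedness of $I_\infty$ forces $q_\infty=0$. Since $q_j\le q_\infty$, formula (3) shows that $\ell$ is bounded on $N$.

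Take next $G'=G_1^{+,0}$, with an adapted triple such that $[\hat{\mathfrak c},\mathfrak s]=0$. We get $\kappa=0$, so $\ell$ is bounded on the Levi subgroup $S$ with Lie algebra $\mathfrak s$. As $\operatorname{ad}W$ is nilpotent on $\mathfrak c$, the preceding argument shows that $\ell$ is bounded on $\exp\mathfrak c$. Finally, (2) gives $G_1^{+,0}=N\,S\exp\mathfrak c$. $\square$

When $F$ is onto and has invariant kernel, this recovers the criterion of [1]. In general, the condition $G^+\subset\ker F$ is not necessary, as $\dot x=x+u$ with $F:\mathbb R\to\mathbb R/\mathbb Z$ shows.

For the state, the threshold improves from $\log t$ to $t$.

**5.2 Corollary.** *Let $\Sigma_G$ satisfy the LARC. Suppose that $|\phi(t,e,u)|=o(t)$ for every periodic $u\in\mathcal U$, or that $\liminf_{t\to\infty}\gamma_{\mathrm{id}}(t)/t=0$. Then $G=G^-G^0$ and $G^0$ is compact.*

**Proof.** By Theorems 4.3 and 4.7, $\mathcal O^+(e)$ is bounded. The conclusion follows from [1, Theorem 4.4]. $\square$

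**5.3 Remark.** The system $\dot x=u$ shows that $o(t)$ cannot be replaced by $O(t)$. The oscillator $\ddot x+x=u$ shows that constant controls cannot replace periodic ones.

### 5.2 Outputs without gaps

**5.4 Proposition.** *Every order listed in Theorem 4.3 occurs for an LCS satisfying the LARC. The orders $t^\alpha e^{\lambda t}$ occur with $F$ a surjective homomorphism of simply connected nilpotent groups.*

**Proof.** Let $H$ be a Carnot group of step $b$, and take $0\ne Z\in\mathfrak h^b$. Equip $H$ with a basis of control vectors and the derivation acting by $-j$ on the $j$-th layer. By Theorem 5.1, the positive orbit of $e$ in $H$ is bounded.

On $G=H\times\mathbb R^n$, take the product of this system with (10), and put
$$F(h,x)=h\exp(x_1Z).$$
This is a surjective homomorphism, because $Z$ is central. By (L2),
$$\gamma_F(t)\simeq\Big(\int_0^ts^{n-1}e^{\mu s}\,ds\Big)^{1/b}.$$
The right side has order $1$, $t^{n/b}$ or $t^{(n-1)/b}e^{\mu t/b}$, according as $\mu$ is negative, zero or positive. Varying $b$, $n$ and $\mu$ gives all the orders $t^\alpha e^{\lambda t}$.

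For the order $\log t$, take $\dot x=u$ on $\mathbb R$ and $F(x)=\left(\begin{smallmatrix}1&x\\0&1\end{smallmatrix}\right)\in\mathrm{SL}(2,\mathbb R)$. Then $|F(x)|\simeq\log(1+|x|)$. $\square$

The last example shows that $o(\log t)$ cannot be replaced by $O(\log t)$ in Theorem 5.1.

**5.5 Remark.** Without the LARC, the trajectories from $e$ stay in the connected Lie subgroup $G'$ whose Lie algebra is generated by the vectors $\mathcal D^kY^i$, and the LARC holds on $G'$. Since Theorems 4.3 and 5.1 allow arbitrary homomorphisms, they apply to $F|_{G'}$ even if $G'$ is not closed. Theorem 4.7 does need the LARC on $G$: zero drift and one central control vector on the Heisenberg group give $\gamma_{\mathrm{id}}\simeq\sqrt t$.
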